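# The Price of Not Multiplying: Sums of Shallow Trees Need Nearly Quadratic Tables to Match K-Means in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

MADDNESS removes multiplications from approximate matrix products by replacing a K-means encoder with $C$ axis-aligned trees of depth $d$, whose prototypes are added together. We determine what this replacement can cost on a worst-case matrix when the trees and prototypes are chosen optimally. The ratio of their squared reconstruction error to that of the best $K$-prototype codebook is bounded exactly when $Cd\ge K-1$. For $C\ge 2K$, the worst-case ratio is
$$1+\frac{K^2}{C\,2^d},$$
up to a constant factor for $d=1$, a factor $O(\log^2K)$ for every fixed $d$, and a factor $K^{o(1)}$ uniformly in $d$. The upper bound uses trees that each read one coordinate, so no training procedure for general trees has a much better worst-case guarantee. For unbalanced trees and a polylogarithmic ratio, we show that depth $K^{\Omega(1)}$ is necessary and sufficient for $K^{2-\Omega(1)}$ table entries. Likewise, depth $K^{1-o(1)}$ is necessary and sufficient for $K^{1+o(1)}$ entries.

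## 1 Introduction

Vector quantization turns a matrix product $AB$ into table lookups. Each row of $A$ is replaced by a prototype, and the products of the prototypes with $B$ are computed ahead of time. Finding the nearest prototype is expensive, however. MADDNESS (Blalock & Guttag, 2021) avoids this step by hashing each row with several depth-four decision trees and fitting one prototype per leaf by regression.

Its authors describe this encoder as less accurate than its predecessors. Their main theorem bounds the gap between training and test error, but does not bound the training error. We ask how much accuracy must be lost, and how much could be recovered with better splits, deeper trees, or more codebooks.

Suppose, for instance, that $K$ prototypes describe the rows of $A$ well. K-means then encodes a row with $\log K$ bits. We show that $O(K^2)$ depth-four trees always reach the same squared error up to a constant factor, whatever the dimension. We also construct matrices on which this takes $\Omega(K^2/\log^2K)$ trees. In the worst case, the code must therefore become exponentially longer.

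Counting does not explain this. About $K/4$ trees already suffice to reproduce any $K$ points exactly. The cost comes from keeping the output nearly constant *around* all $K$ points at once.

We make three contributions:

- A way to construct $C\ge 2K$ hash trees whose squared error is within $O(1+K^2/(C2^d))$ of the K-means error on every matrix.
- A lower bound that matches this up to $K^{o(1)}$ for arbitrary sums of axis-aligned trees. It holds even when the trees are trained for a known $B$, provided that the rows of $B$ have unit norm.
- Upper and lower bounds for unbalanced trees, which identify the depths at which subquadratic and near-linear tables become possible.

### 1.1 Problem Formulation

A *test* is a condition $x_j\ge t$. A *tree* is a binary decision tree with a test at each internal node and a real vector at each leaf. A *forest* $F$ is a sum of trees. Its *size* $S$ is its total number of leaves, which is the number of table entries per output column. We write $F(A)$ for the result of applying $F$ to each row of $A\in\mathbb R^{N\times D}$.

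The benchmark is the K-means error
$$\mathrm{OPT}_K(A)\triangleq\min\{\|A-\hat A\|_F^2:\ \hat A\text{ has at most }K\text{ distinct rows}\}.$$
The *price* of a class of forests is the infimum of all $\rho$ such that, for every $A$ of every shape, some $F$ in the class satisfies
$$\|A-F(A)\|_F^2\le\rho\cdot\mathrm{OPT}_K(A).$$
We write $\rho(K,C,d)$ for the price of forests with at most $C$ trees of depth at most $d$.

Throughout, $K\ge3$ and $C,d\ge1$. We use $\log$ for the base-two logarithm and $c$ for a positive absolute constant that may change between occurrences.

## 2 Related Work

The question comes from approximate matrix multiplication, while the closest results come from clustering.

### 2.1 Quantized Matrix Products

Product Quantization (PQ) (Jégou et al., 2011) and Bolt (Blalock & Guttag, 2017) run K-means in disjoint subspaces. Recent theory gives limits for quantized products and for PQ in Gaussian models (Ordentlich & Polyanskiy, 2024; Harbuzova et al., 2026; Liberty et al., 2026). These works do not restrict the encoder to coordinate comparisons, and that restriction is the source of the loss we study.

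### 2.2 Explainable Clustering

Dasgupta et al. (2020) asked how well a *single* axis-aligned tree can compete with K-means. With $K$ leaves, the price is $\Omega(K)$ (Gamlath et al., 2021) and $O(K\log\log K)$ (Gupta et al., 2023). With $O(K)$ leaves and unrestricted depth, it falls to $O(\log^2K\log\log K)$ (Makarychev & Shan, 2022). Deng et al. (2023) show that reducing the depth of such a clustering can cost an unbounded factor.

Lower bounds for one tree do not extend to forests. A forest can produce exponentially many distinct outputs, and one tree can cancel the error of another. We know of no earlier superlinear lower bound on the size that a shallow forest needs to match K-means.

We borrow several ideas:

- The points $0,e_1,e_2,\ldots$ were used by Dasgupta et al. (2020) to force large depth.
- Spreading centers along every axis and perturbing them is the basis of the single-tree lower bounds of Gamlath et al. (2021) and Makarychev & Shan (2021).
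- Representing each coordinate relative to the nearest center value resembles the terminal embedding of Makarychev & Shan (2021). Makarychev & Shan (2022) note that feature selection is compatible with threshold trees.
- Our proofs use the stopping rule of Calderón & Zygmund (1952) and the cube identity familiar from low-degree testing (Alon et al., 2005).

## 3 Background - MADDNESS

MADDNESS has three parts.

1. **Encoding.** Each of $C$ trees of depth four maps a row to one of 16 leaves. All nodes on a level test the same coordinate, with their own thresholds.
2. **Prototypes.** Each leaf receives a vector in $\mathbb R^D$. These are fitted jointly so that the $C$ selected vectors sum to approximately the row.
3. **Aggregation.** The products of these vectors with $B$ are tabulated, and each output is a sum of $C$ table entries.

In exact arithmetic, the output is $F(A)B$ for a forest $F$ of depth four. Its error is at most $\|A-F(A)\|_F\|B\|_2$, with equality when $B=I$.

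We ignore the 8-bit rounding in the implementation. Our lower bounds also allow trees to share coordinates, and allow nodes on one level to test different coordinates. They therefore apply to every way of training these models.

## 4 Our Method

We first build forests that work on every matrix, and then build matrices on which no forest does much better. All proofs are in the appendices.

### 4.1 Constructing the Trees

Round each entry of $A$ to the nearest value that a K-means center takes in that column. This never increases the error, but it needs up to $D(K-1)$ tests.

To remove the dependence on $D$, we treat groups of rounding steps as features. On the centers, these features have rank less than $K$, so a few of them nearly span the rest.

> **Algorithm 1: Converting a Codebook to a Forest**
>
> **Input:** matrix $A$, centers $\mu_1,\ldots,\mu_K$, integers $r\ge K-1$ and $w\ge1$
>
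> 1. For each column $j$, write the map that rounds to $\{\mu_{1j},\ldots,\mu_{Kj}\}$ as a constant plus at most $K-1$ upward steps.
> 2. Split these steps into $\lceil (K-1)/w\rceil$ groups of at most $w$. Sum each group to form a feature, shifted so that it vanishes at $\mu_1$.
> 3. Evaluate all features on $A$ and keep $r$ of them by column subset selection.
> 4. Implement each kept feature with binary search trees on its coordinate.
> 5. Fit the leaf vectors by least squares.

### 4.2 A Hard Matrix for Stumps

A stump is a tree of depth one. Work in dimension $n\approx K/2$, with two kinds of centers.

The *anchors* $0,e_1,\ldots,e_n$ are repeated many times. They force output $j$ to rise by about one as $x_j$ goes from 0 to 1. With $C$ stumps, a typical coordinate must make this rise in only about $C/n$ jumps.

The *bridges* $y_i=(i/n,\ldots,i/n)$ ensure that every jump lies next to a center. Moving a bridge by $1/n$ in one coordinate then triggers a whole jump. This gives a price of order $K^2/C$.

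### 4.3 Defeating Gates

This argument fails at depth two. A tree can multiply a jump in $x_j$ by a *gate*: a function of the other coordinates that is one at the origin and zero at the bridges. Sums of trees can also average many weak gates, or interpolate through chosen bridges.

We answer with random bridges of *mixed density*. Each bridge is a random nonzero vertex of a small random cube that has the origin as a vertex. The alternating sum of a shallow gate over this cube usually vanishes. A gate that is open at the origin must therefore be partly open at another vertex.

A forest can still silence individual bridges, but we show that it must spend nearly one leaf on each. Since it may spread its leaves unevenly, we perturb the bridges at every dyadic scale. At each location, we examine the scale at which the bridges just outnumber the leaves by the required factor.

### 4.4 Theoretical Guarantees

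Our main result describes the price in terms of the number of codebooks and their depth.

**Theorem 4.1 (Price of Hashing).** *The price $\rho(K,C,d)$ is finite if and only if $Cd\ge K-1$. For $C\ge2K$,*
$$c\left(1+\frac{K^2}{\Lambda\,C2^d}\right)\ \le\ \rho(K,C,d)\ \le\ 15\left(1+\frac{8K^2}{C2^d}\right),$$
*where $\Lambda=1$ if $d=1$, and otherwise*
$$\Lambda=\min\left\{16^dd^4\log^2K,\ \ 2^{6\sqrt{\log K}}\log^5K\right\}.$$
*The upper bound is achieved by trees that each read one coordinate.*

For $d\ge2$, the lower bound follows from a statement that allows unbalanced trees and a known $B$.

**Theorem 4.2 (Hard Matrices).** *Let $1\le d\le K$ and*
$$\Phi\triangleq\max\left\{\frac{K^2}{16^dd^4\log^2K},\ \ \frac{K^2}{2^{6\sqrt{\log K}}\,d^3\log^2K},\ \ \frac{K^{3/2}}{\sqrt d\,\log^3K}\right\}.$$
*There are matrices $A$ and $\hat A$ with $\lfloor (K-1)/2\rfloor$ columns, where $\hat A$ has at most $K$ distinct rows, with the following property. For every $B$ whose rows have unit norm, and every forest $F$ of depth at most $d$ and size $S$,*
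$$\|AB-\hat AB\|_F^2\le1\qquad\text{and}\qquad\|AB-F(A)\|_F^2\ge\frac{c\,\Phi}{S}-1.$$

Taking $B=I$ bounds the price. Taking $B$ to be a column of ones shows that even computing row sums is hard.

Some polynomial dependence on $d$ is unavoidable in Theorem 4.2, as our last result shows.

**Theorem 4.3 (Deep Forests).** *For $4\le d\le K$, forests of depth at most $d$ and size $O(K^2/d)$ have price $O(\log^2K\log\log K)$.*

## 5 How Large Must the Tables Be?

**Small codebooks.** For $K=16$, Lemma A.2 with $r=29$ and $w=15$ gives 29 depth-four trees on distinct columns, with price below 15. We can apply this in each subspace of a product quantizer. Every such quantizer with 16 prototypes per codebook is therefore matched within a factor of 15, using 29 hash trees per codebook.

**Large codebooks.** At depth four, a constant price requires $\Omega(K^2/\log^2K)$ trees, and $O(K^2)$ suffice. Up to the factor $\Lambda$, the price for $C\ge2K$ depends on $C$ and $d$ only through the table size $C2^d$.

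**Unbalanced trees.** Theorems 4.2 and 4.3 give the following sizes for a polylogarithmic price.

| Depth | Necessary | Sufficient |
|---|---|---|
| Constant | $K^2/\mathrm{polylog}\,K$ | $O(K^2)$ |
| $K^{o(1)}$ | $K^{2-o(1)}$ | $O(K^2)$ |
| $K^a$, $0<a\le1$ | $K^{\max\{2-3a,\,(3-a)/2\}-o(1)}$ | $O(K^{2-a})$ |

The first two upper bounds use the stumps of Theorem 4.1. It follows that size $K^{2-\Omega(1)}$ is possible exactly when the depth is $K^{\Omega(1)}$. Similarly, size $K^{1+o(1)}$ is possible exactly when the depth is at least $K^{1-o(1)}$. In particular, the linear-size trees of Makarychev & Shan (2022) cannot be replaced by much shallower forests of comparable size.

## 6 Discussion and Conclusion

Our results concern the best possible forest on a given matrix. They do not address generalization, and the upper bounds do not apply to the greedy training procedure of MADDNESS. The lower bounds require threshold tests and additive aggregation. Their constants are small, so they describe growth in $K$ and say nothing useful at $K=16$. The hard matrices are also adversarial, which is consistent with the good accuracy that MADDNESS obtains on real data.

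Three gaps remain. We do not know whether the factor $\Lambda$ can be removed for $d\ge2$. We have not determined the price for $(K-1)/d\le C<2K$. Finally, the exponents in the last row of the table agree only at the two ends of the range of $a$.

Within these limits, the worst-case cost of replacing nearest-prototype search with $C\ge2K$ hash trees is $1+K^2/(C2^d)$, up to a subpolynomial factor. Trees on single coordinates already attain it. A polynomial improvement requires much deeper, unbalanced trees, a different encoder or decoder, or assumptions on the data.

## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S., and Ron, D. Testing Reed–Muller codes. *IEEE Transactions on Information Theory*, 2005.

Anthony, M. and Shawe-Taylor, J. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.

Blalock, D. and Guttag, J. Bolt: Accelerated data mining with fast vector compression. *KDD*, 2017.

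Blalock, D. and Guttag, J. Multiplying matrices without multiplying. *ICML*, 2021.

Boutsidis, C., Drineas, P., and Magdon-Ismail, M. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 2014. arXiv:1103.0995.

Calderón, A. P. and Zygmund, A. On the existence of certain singular integrals. *Acta Mathematica*, 1952.

Dasgupta, S., Frost, N., Moshkovitz, M., and Rashtchian, C. Explainable k-means and k-medians clustering. *ICML*, 2020.

Deng, C., Gavva, S. T., Karthik C. S., Patel, P., and Srinivasan, A. Impossibility of depth reduction in explainable clustering. arXiv:2305.02850, 2023.

Gamlath, B., Jia, X., Polak, A., and Svensson, O. Nearly-tight and oblivious algorithms for explainable clustering. arXiv:2106.16147, 2021.

Gupta, A., Pittu, M. R., Svensson, O., and Yuan, R. The price of explainability for clustering. arXiv:2304.09743, 2023.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012. arXiv:1104.1732.

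Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

Liberty, E., Padaki, A., and Ingber, A. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579, 2026.

Makarychev, K. and Shan, L. Near-optimal algorithms for explainable k-medians and k-means. arXiv:2107.00798, 2021.

Makarychev, K. and Shan, L. Explainable k-means. Don't be greedy, plant bigger trees! *STOC*, 2022. arXiv:2111.03193.

Ordentlich, O. and Polyanskiy, Y. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

Wenocur, R. S. and Dudley, R. M. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 1981.

## A Analysis of the Constructions

In this appendix, $\hat A$ is an optimal K-means approximation of $A$, with rows among $\mu_1,\ldots,\mu_K$. We abbreviate $\mathrm{OPT}=\|A-\hat A\|_F^2$.

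### A.1 Trees on Single Coordinates

**Theorem A.1 (Guruswami & Sinop, 2012, Theorem 1.1).** *Let $Z$ be a real matrix and $r\ge k\ge1$. There are at most $r$ columns of $Z$ such that the projection $Z'$ of $Z$ onto their span satisfies*
$$\|Z-Z'\|_F^2\le\frac{r+1}{r+1-k}\ \min_{\mathrm{rank}(X)\le k}\|Z-X\|_F^2.$$

**Lemma A.2 (Error of Algorithm 1).** *Let $r\ge K-1$ and $w\ge1$ be integers. Put $b=\lceil (K-1)/w\rceil$ and $\gamma=(r+1)/(r+2-K)$. There are vectors $p_1,\ldots,p_r$ and scalar functions $z_1,\ldots,z_r$, each depending on one coordinate and having at most $w$ steps, such that $F(x)=\mu_1+\sum_uz_u(x)p_u$ satisfies*
$$\|A-F(A)\|_F^2\le\left(1+2\sqrt{\gamma b}\right)^2\mathrm{OPT}.$$

*Proof.* Let $q_j$ round to the nearest element of $\{\mu_{1j},\ldots,\mu_{Kj}\}$, with ties going up. Let $Q$ be the matrix with entries $q_j(A_{ij})$. Then $\|A-Q\|_F^2\le\mathrm{OPT}$.

Step 2 of the algorithm writes
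$$q_j=\mu_{1j}+\sum_{u=1}^bz_{j,u},$$
where each $z_{j,u}$ is nondecreasing, has at most $w$ steps, and vanishes at $\mu_{1j}$. Let $Z,\hat Z\in\mathbb R^{N\times Db}$ contain the values of these features on $A$ and $\hat A$. The matrix $\hat Z$ has at most $K-1$ distinct nonzero rows, so its rank is at most $K-1$.

Take $x=A_{ij}$ and $v=\hat A_{ij}$. By monotonicity, no two of the differences $z_{j,u}(x)-z_{j,u}(v)$ have opposite signs. Also $q_j(v)=v$ and $|q_j(x)-x|\le|v-x|$. Hence
$$\sum_u\big(z_{j,u}(x)-z_{j,u}(v)\big)^2\le(q_j(x)-v)^2\le4(x-v)^2.$$
Summing over entries gives $\|Z-\hat Z\|_F^2\le4\,\mathrm{OPT}$. Theorem A.1 then gives at most $r$ features whose span contains the columns of a matrix $Z'$ with $\|Z-Z'\|_F^2\le4\gamma\,\mathrm{OPT}$.

Let $\Sigma\in\{0,1\}^{Db\times D}$ add up the $b$ features of each coordinate. Then $\|\Sigma\|_2=\sqrt b$, and $Q$ is $Z\Sigma$ with $\mu_1$ added to every row. Adding $\mu_1$ to every row of $Z'\Sigma$ gives $F(A)$ for a function $F$ of the stated form. Finally,
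$$\|A-F(A)\|_F\le\|A-Q\|_F+\sqrt b\,\|Z-Z'\|_F\le\left(1+2\sqrt{\gamma b}\right)\sqrt{\mathrm{OPT}}.\qquad\square$$

### A.2 Deep Forests

We need one fact about trees and two published results.

**Lemma A.3 (Cutting a Tree).** *For each integer $r\ge1$, the internal nodes of a binary tree can be partitioned into connected pieces of at most $2r-1$ nodes. Every piece that does not contain the root has at least $r$ nodes.*

*Proof.* Consider only internal nodes. While at least $r$ remain, find a deepest node whose remaining subtree has at least $r$ nodes, and remove that subtree as a piece. It has at most $1+2(r-1)$ nodes. Whatever remains at the end is a piece containing the root. $\square$

**Theorem A.4 (Boutsidis et al., 2014, Lemma 3.6).** *Let $V\in\mathbb R^{D\times k}$ have orthonormal columns, let $E\in\mathbb R^{N\times D}$, and let $k<r\le D$. There is a matrix $T$ with at most $r$ columns, each a positive multiple of a coordinate vector, such that $\sigma_k(V^\top T)\ge1-\sqrt{k/r}$ and $\|ET\|_F\le\|E\|_F$.*

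**Theorem A.5 (Makarychev & Shan, 2022, Theorem 1.1 with $\delta=1/2$).** *For any data set and any $K$ centers, there is a random tree whose leaves are labeled by centers and whose expected number of leaves is at most $3K/2$. Its expected squared error is at most $\alpha=O(\log^2K\log\log K)$ times that of assigning each point to its nearest center.*

*Proof of Theorem 4.3.* If $\hat A=0$, the zero forest suffices. Otherwise, let the columns of $V$ be an orthonormal basis of the row space of $\hat A$. Apply Theorem A.4 with $E=A-\hat A$ and $4K$ columns, or take $T=I$ if $D\le4K$. With $U=(V^\top T)^+V^\top$, we have
$$\hat ATU=\hat A,\qquad\|U\|_2\le2,\qquad\|AT-\hat AT\|_F^2\le\mathrm{OPT}.$$

Put $r=\lfloor d/4\rfloor$, and split the columns of $AT$ into $O(K/d)$ blocks of at most $r$ columns. In each block, apply Theorem A.5 with the centers given by $\hat AT$. By Markov's inequality, some outcome has at most $5K$ leaves and error ratio at most $3\alpha$.

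Concatenating the outputs of these trees gives a matrix $H$ with $\|AT-H\|_F^2\le3\alpha\,\mathrm{OPT}$. Therefore
$$\|A-HU\|_F\le\|A-\hat A\|_F+2\|\hat AT-H\|_F\le\left(3+2\sqrt{3\alpha}\right)\sqrt{\mathrm{OPT}}.$$
The columns of $AT$ are rescaled columns of $A$. Thus $HU$ is the output of a forest of $O(K/d)$ trees, each with at most $5K$ leaves and each reading at most $r$ coordinates.

It remains to reduce the depth. Use Lemma A.3 to cut each tree into at most $1+5K/r$ pieces. The inputs that reach the top of a piece form a product of intervals in at most $r$ coordinates, so $2r$ tests recognize them.

For each piece, build a tree that performs these tests and then runs the piece. It returns the original vector if it arrives at an original leaf, and zero in every other case. These new trees sum to the original tree. Each has at most $4r-1$ internal nodes, and hence depth at most $d$ and at most $4r$ leaves. Each original tree thus yields $O(K)$ leaves, for a total of $O(K^2/d)$. $\square$

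## B Analysis of the Hard Matrices

Let $n=\lfloor (K-1)/2\rfloor$, so that $n\ge K/4$ and $2n+1\le K$. Every matrix $A$ in this appendix has $n$ columns and contains $n^4$ copies of each anchor $0,e_1,\ldots,e_n$.

Fix a matrix $B$ with unit rows $B_1,\ldots,B_n$, and a forest $F$. Define
$$R(x)=F(x)-xB,\qquad\mathrm{err}=\|F(A)-AB\|_F^2.$$
Write $y^{j\leftarrow t}$ for $y$ with its $j$th coordinate replaced by $t$. For an interval $J=(a,b]$, define the *jump*
$$\Delta_{j,J}(y)\triangleq\big\langle F(y^{j\leftarrow b})-F(y^{j\leftarrow a}),\,B_j\big\rangle.$$
The jump is additive over adjacent intervals and does not depend on $y_j$. It is zero unless $F$ contains a test $x_j\ge t$ with $t\in J$.

Since $\|B_j\|=1$, the jump differs from $|J|$ by at most $\|R(y^{j\leftarrow a})\|+\|R(y^{j\leftarrow b})\|$. This has two consequences. First,
$$\Delta_{j,J}(y)^2\le3|J|^2+3\|R(y^{j\leftarrow a})\|^2+3\|R(y^{j\leftarrow b})\|^2.\tag{1}$$
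Second, the anchors give $\|R(0)\|^2+\|R(e_j)\|^2\le\mathrm{err}/n^4$, and so
$$\mathrm{err}\le n^4/8\quad\Longrightarrow\quad\Delta_{j,(0,1]}(0)\ge1/2\ \text{ for every }j.\tag{2}$$

### B.1 Stumps

**Lemma B.1 (Lower Bound at Depth One).** *We have $\rho(K,C,1)\ge n^2/(12C)-1$.*

*Proof.* Take $B=I$. For $i=1,\ldots,n$, let $y_i=(i/n,\ldots,i/n)$ and $J_i=((i-1)/n,\,i/n]$. Besides the anchors, give $A$ the two rows $y_i$ and $y_i-e_j/n$ for each pair $(i,j)$. Using the anchors and the $y_i$ as centers shows that $\mathrm{OPT}_K(A)\le1$.

It suffices to show that $\mathrm{err}\ge n^2/(12C)-1$, and we may assume $\mathrm{err}\le n^4/8$. For a sum of stumps, $\Delta_{j,J}(y)$ does not depend on $y$. By (2), the $n^2$ numbers $\Delta_{j,J_i}(y_i)$ therefore sum to at least $n/2$. At most $C$ of them are nonzero, so their squares sum to at least $n^2/(4C)$. By (1), their squares also sum to at most $3+3\,\mathrm{err}$. $\square$

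### B.2 Perturbing at Every Scale

A *dyadic interval* is a subinterval of $(0,1]$ of the form $((u-1)2^{-\ell},\,u2^{-\ell}]$, with integers $u\ge1$ and $\ell\ge0$. Fewer than $2n$ of them have length at least $1/n$.

Given bridges $y_1,\ldots,y_n\in[0,1]^n$, a *probe* is a triple $(i,j,J)$ where $J=(a,b]$ is dyadic, $|J|\ge1/n$, and $y_{ij}\in J$. Each nonzero entry $y_{ij}$ belongs to at most $\log K$ probes.

Let $A$ consist of the anchors and, for every probe, $|J|^{-2}$ copies of each of $y_i^{j\leftarrow a}$ and $y_i^{j\leftarrow b}$. Let $\hat A$ keep the anchors and replace these other rows by $y_i$. Then $\hat A$ has at most $2n+1\le K$ distinct rows.

Each row of $A-\hat A$ has at most one nonzero entry, and $(y_{ij}-a)^2+(b-y_{ij})^2\le|J|^2$. Hence
$$\|AB-\hat AB\|_F^2=\|A-\hat A\|_F^2\le\text{number of probes}.\tag{3}$$

The next lemma accounts for the resources of the forest by placing marks on the coordinate axes.

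**Lemma B.2 (From Jumps to Error).** *Let $0<\kappa,\tau\le n$ and $m\ge1$. Let $\Gamma$ be at least $\kappa n$ and at least the number of probes. Suppose that each coordinate $j$ has a multiset of marks in $(0,1]$, with at most $m$ marks in total, and let $\nu_j(J)$ count the marks of $j$ in $J$. Assume that for every $j$ and every dyadic $J$:*

*(i) if $\nu_j(J)=0$, then $\Delta_{j,J}(0)=0$;*

*(ii) if $1\le\nu_j(J)\le\tau|J|$, then $\sum_{i:\,y_{ij}\in J}\Delta_{j,J}(y_i)^2\ge\kappa|J|\,\Delta_{j,J}(0)^2$.*

*Then*
$$\mathrm{err}\ge\frac{\kappa\tau n^2}{96\,m}-\Gamma.$$

*Proof.* If $2m>\tau n$, the right side is negative. If $\mathrm{err}>n^4/8$, the claim holds because $\kappa\tau\le n^2$. Assume that neither case occurs.

At least $n/2$ coordinates have at most $2m/n\le\tau$ marks. Fix such a coordinate $j$. Call a dyadic interval *light* if $\nu_j(J)\le\tau|J|$. Starting from the light interval $(0,1]$, proceed as follows:

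- If the current interval has no marks, discard it.
- Otherwise, if both halves are light, recurse on both.
- Otherwise, keep it.

Every visited interval is light. The process ends because a light interval shorter than $1/\tau$ has no marks.

Let $\mathcal J$ be the family of kept intervals. They are disjoint and have length at least $1/\tau\ge1/n$. Each has a half that is not light, so $\nu_j(J)>\tau|J|/2$. It follows that
$$\sum_{J\in\mathcal J}|J|\le\frac{4m}{\tau n}.$$

The kept and discarded intervals partition $(0,1]$. By (i) and (2), we have $\sum_{J\in\mathcal J}\Delta_{j,J}(0)\ge1/2$. Now (ii) and Cauchy–Schwarz give
$$\sum_{J\in\mathcal J}\ \sum_{i:\,y_{ij}\in J}\frac{\Delta_{j,J}(y_i)^2}{|J|^2}\ \ge\ \kappa\sum_{J\in\mathcal J}\frac{\Delta_{j,J}(0)^2}{|J|}\ \ge\ \frac{\kappa}{4\sum_{J\in\mathcal J}|J|}\ \ge\ \frac{\kappa\tau n}{16m}.$$

Every term on the left belongs to a different probe. Sum over the chosen coordinates and apply (1). Since the two rows of a probe each occur $|J|^{-2}$ times,
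$$\frac{\kappa\tau n^2}{32m}\ \le\ \sum_{\text{probes}}\frac{\Delta_{j,J}(y_i)^2}{|J|^2}\ \le\ 3\Gamma+3\,\mathrm{err}.\qquad\square$$

### B.3 Bridges of Mixed Density

Fix an integer $h\ge1$ and a number $0<\beta\le1/h$ such that
$$h\ge d\qquad\text{or}\qquad(d\beta)^h\le1/K.\tag{4}$$

We generate a random bridge $Y$ as follows.

1. Each coordinate independently receives one of the colors $1,\ldots,h$, each with probability $\beta$, or no color with the remaining probability.
2. Each coordinate receives an independent uniform value in $(0,1]$.
3. For $I\subseteq[h]$, let $Y^I$ keep the values whose color lies in $I$ and be zero elsewhere. Set $Y=Y^I$ for an independent, uniformly random nonempty $I$.

A *box* for coordinate $j$ is the indicator of a conjunction of at most $d-1$ tests or negated tests, none of which reads coordinate $j$. Let $\mathcal G_{j,s}$ be the set of real linear combinations of at most $s$ such boxes. These are the gates.

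**Lemma B.3 (A Fixed Gate Stays Open).** *Let $s\le n$, and let $f\in\mathcal G_{j,s}$ satisfy $f(0)=1$. For every interval $J\subseteq(0,1]$,*
$$\Pr\left[Y_j\in J\ \text{ and }\ |f(Y)|\ge2^{-h}\right]\ge2^{-h-1}\beta|J|.$$

*Proof.* Say that a box *misses* a color if it reads no coordinate of that color. If $h\ge d$, every box misses a color. Otherwise, a given box misses no color with probability at most $d^h\beta^h\le1/K$, by a union bound over the choice of one coordinate per color. Since $s\le K/2$, with probability at least $1/2$ every box of $f$ misses a color.

Suppose that this happens. A box that misses color $u$ takes the same value at $Y^I$ and $Y^{I\cup\{u\}}$. Pairing these terms for each box gives
$$\sum_{I\subseteq[h]}(-1)^{|I|}f(Y^I)=0.$$
Because $f(Y^\emptyset)=f(0)=1$, some nonempty $I^*$ has $|f(Y^{I^*})|\ge2^{-h}$.

This event and the choice of $I^*$ depend only on coordinates other than $j$. Given those coordinates, $I^*$ is selected with probability at least $2^{-h}$. Independently, coordinate $j$ has its color in $I^*$ and its value in $J$ with probability at least $\beta|J|$. $\square$

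The forest is chosen after the bridges, so we need this conclusion for all gates at once.

**Theorem B.4 (Relative Deviations; Anthony & Shawe-Taylor, 1993).** *Suppose that a class $\mathcal E$ of events induces at most $\Pi$ subsets of any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. For $\eta>0$,*
$$\Pr\left[\exists E\in\mathcal E:\ P(E)-P_n(E)>\eta\sqrt{P(E)}\right]\le4\,\Pi\,e^{-\eta^2n/4}.$$

**Lemma B.5 (All Small Gates Stay Open).** *Put*
$$\kappa=\frac{n\beta}{2^{3h+2}},\qquad\tau=\frac{n\beta}{2^{h+8}\,d\ln K}.$$
*There are bridges $y_1,\ldots,y_n$ with at most $2n^2h\beta$ nonzero entries in total such that*
$$\sum_{i:\,y_{ij}\in J}f(y_i)^2\ge\kappa|J|\,f(0)^2$$
*for every $j$, every dyadic $J$ with $\tau|J|\ge1$, and every $f\in\mathcal G_{j,\lfloor\tau|J|\rfloor}$.*

*Proof.* Draw $n$ independent copies of $Y$. Fix $j$ and $J$, and let $s=\lfloor\tau|J|\rfloor$, so that $1\le s\le n$. Let $\mathcal E$ consist of the events
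$$\{y:\ y_j\in J,\ |f(y)|\ge2^{-h}\},\qquad f\in\mathcal G_{j,s},\quad f(0)=1.$$

We first count the subsets that $\mathcal E$ induces on $2n$ points. Tests, negated tests, and the empty condition induce at most $(2n+1)^2\le K^2$ subsets. The values of $s$ boxes on the points can thus be chosen in at most $K^{2(d-1)s}$ ways.

Once these values are fixed, $f$ ranges over a vector space of dimension at most $s$. The sets $\{f\ge2^{-h}\}$ then have VC dimension at most $s$ (Wenocur & Dudley, 1981), and so induce at most $(2n+1)^s\le K^s$ subsets. The same holds for the sets $\{f\le-2^{-h}\}$. We may therefore take $\Pi=K^{2ds}$.

By Lemma B.3, every event in $\mathcal E$ has probability at least $p=2^{-h-1}\beta|J|$. Apply Theorem B.4 with $\eta=\sqrt p/2$. The probability that some event contains fewer than $pn/2$ bridges is at most
$$4K^{2ds}e^{-pn/16}=4K^{2ds}K^{-8d\tau|J|}\le4K^{-6}.$$

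There are fewer than $2n^2$ pairs $(j,J)$ to consider, so the total failure probability is at most $2K^{-4}<1/2$. By Markov's inequality, the bound on nonzero entries fails with probability at most $1/2$. Some outcome therefore has both properties.

For this outcome and $f(0)=1$, the sum in the statement is at least $4^{-h}pn/2=\kappa|J|$. The case $f(0)\ne0$ follows by scaling, and the case $f(0)=0$ is trivial. $\square$

**Lemma B.6 (Quadratic Bound).** *Assume (4), and build $A$ from the bridges of Lemma B.5. Then $\Gamma=2n^2h\beta\log K$ bounds the number of probes, and every forest of depth at most $d$ and size $S$ satisfies*
$$\frac{\mathrm{err}}{\Gamma}\ge\frac{c\,\beta K^2}{16^h\,h\,d^2\,S\log^2K}-1.$$

*Proof.* The bound on probes follows from the bound on nonzero entries. Also $\Gamma\ge\kappa n$.

For each leaf, and each test $x_j\ge t$ on its path with $t\in(0,1]$, give coordinate $j$ a mark at $t$. There are at most $m=Sd$ marks.

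The indicator of reaching a leaf is a function of $x_j$ times a function of the other coordinates. If the leaf puts no mark of $j$ in $J$, it contributes nothing to $\Delta_{j,J}$. If it does, then at most $d-1$ of its tests read other coordinates, so it contributes a multiple of a box. Hence
$$\Delta_{j,J}\in\mathcal G_{j,\nu_j(J)}.$$

This gives condition (i) of Lemma B.2, and Lemma B.5 gives condition (ii). Substituting $\kappa$, $\tau$, $m$ and $\Gamma$, and using $n\ge K/4$, proves the claim. $\square$

### B.4 Sparse Bridges

For large $d$, we use bridges so sparse that a path rarely reads two nonzero entries of the same bridge.

**Lemma B.7 (Superlinear Bound).** *Let $d\le K$ and $\beta=1/(10\sqrt{Kd})$. There are bridges for which $\Gamma=2n^2\beta\log K$ bounds the number of probes, and every forest of depth at most $d$ and size $S$ satisfies*
$$\frac{\mathrm{err}}{\Gamma}\ge\frac{c\,K^{3/2}}{\sqrt d\,S\log^3K}-1.$$

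*Proof.* Independently make each entry $y_{ij}$ uniform in $(0,1]$ with probability $\beta$, and zero otherwise. Put $\kappa=n\beta/4$ and $\tau=n\beta/(32\ln K)$.

For a set $Q$ of coordinates, let $Z_i$ count the nonzero entries of $y_i$ in $Q$, and let $X_Q=\sum_iZ_i\mathbf 1[Z_i\ge2]$. We claim that the following hold together with positive probability:

(a) There are at most $2n^2\beta$ nonzero entries.

(b) For every $j$ and every dyadic $J$ with $\tau|J|\ge1$, at least $n\beta|J|/2$ bridges have $y_{ij}\in J$.

(c) For every $Q$ with $|Q|\le3d$, we have $X_Q\le5|Q|\ln K$.

Property (a) fails with probability at most $1/2$. By the Chernoff bound, (b) fails for a given pair with probability at most $e^{-n\beta|J|/8}\le K^{-4}$. It thus fails with probability at most $2n^2K^{-4}\le1/18$ overall.

For (c), let $q=|Q|\ge1$. Since $q\le3d$ and $d\le K$, we have $eq\beta\le1$. Therefore
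$$\mathbb E\,e^{X_Q}\le\Big(1+\sum_{k\ge2}\frac{(eq\beta)^k}{k!}\Big)^n\le\exp\big(n(eq\beta)^2\big)\le e^q.$$
So (c) fails for this $Q$ with probability at most $e^qK^{-5q}\le K^{-4q}$. Summing over $Q$ gives at most $\sum_{q\ge1}K^{-3q}\le1/26$. This proves the claim, and we fix bridges satisfying (a)–(c).

Now take any forest, and cut each tree using Lemma A.3 with $r=d$. For each piece, let $Q$ be the set of coordinates tested in the piece or at ancestors of its top node. Then $|Q|\le3d$. Also, $|Q|$ is at most twice the size of the piece, because a piece with ancestors has at least $d$ nodes. Hence $\sum|Q|\le2S$. The coordinates on any root-to-leaf path lie in a single $Q$, namely that of the piece containing the last internal node of the path.

Call a nonzero entry $y_{ij}$ *shielded* if one of these sets $Q$ contains both $j$ and another nonzero coordinate of $y_i$. By (c), at most $\sum_QX_Q\le10S\ln K$ entries are shielded. If a nonzero entry $y_{ij}$ is not shielded, then every path that tests coordinate $j$ otherwise reads only zero entries of $y_i$. In that case
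$$\Delta_{j,J}(y_i)=\Delta_{j,J}(0)\quad\text{for every }J.$$

Give coordinate $j$ a mark at $t$ for each node testing $x_j\ge t$ with $t\in(0,1]$. Also give it a mark at each shielded value $y_{ij}$. There are at most $m=11S\ln K$ marks, and condition (i) of Lemma B.2 holds.

Suppose that $1\le\nu_j(J)\le\tau|J|$. By (b), the number of unshielded entries $y_{ij}\in J$ is at least
$$n\beta|J|/2-\tau|J|\ge\kappa|J|.$$
This gives condition (ii). By (a), $\Gamma$ bounds the number of probes, and $\Gamma\ge\kappa n$. Lemma B.2 now gives $\mathrm{err}/\Gamma\ge c\,n^2\beta/(S\log^3K)-1$, which is the stated bound. $\square$

## C Proofs of the Main Guarantees

*Proof of Theorem 4.2.* Each term of $\Phi$ comes from one construction.

- The first is Lemma B.6 with $h=d$ and $\beta=1/d$.
- The second is Lemma B.6 with $h=\lceil\sqrt{\log K}\rceil$ and $\beta=2^{-h}/d$. Here $h\beta\le1$ and $(d\beta)^h=2^{-h^2}\le1/K$, so (4) holds. The claimed form follows from $32^hh\le64^h\le64\cdot2^{6\sqrt{\log K}}$.
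- The third is Lemma B.7.

Use the construction with the largest term. Its matrices $A$ and $\hat A$ depend on neither $B$ nor $F$. By (3), they satisfy $\|AB-\hat AB\|_F^2\le\Gamma$, while $\mathrm{err}\ge(c\Phi/S-1)\Gamma$. Divide both matrices by $\sqrt\Gamma$. Rescaling the thresholds and leaf vectors of a forest preserves its size and depth, so the theorem follows. $\square$

*Proof of Theorem 4.1.*

**Finiteness.** Suppose that $Cd<K-1$, and let $A$ have the rows $0,e_1,\ldots,e_{K-1}$. Then $\mathrm{OPT}_K(A)=0$. The paths followed by the row $0$ read at most $Cd$ coordinates, so some coordinate $j$ is not read. Thus $F(e_j)=F(0)$, the error is positive, and the price is infinite.

Suppose instead that $Cd\ge K-1$. Lemma A.2 with $r=K-1$ and $w=1$ gives $K-1$ stumps with price at most $(1+2\sqrt{K(K-1)})^2\le4K^2$. Any $d$ stumps can be merged into one tree of depth $d$, so $C$ trees suffice.

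**Upper bound.** Let $C\ge2K$. Take $r=2K-3$, so that $\gamma=2$. Take $w=s(2^d-1)$, where $s=\lfloor C/r\rfloor\ge C/(4K)$.

A function of one coordinate with at most $w$ steps is a sum of $s$ binary search trees of depth $d$. The constant $\mu_1$ can be added to the leaves of any one tree. The function in Lemma A.2 is therefore a sum of at most $C$ trees.

Since $w\ge C2^d/(8K)$, we have $b\le1+8K^2/(C2^d)$. The price is at most $(1+\sqrt{8b})^2\le15b$.

**Lower bound.** We first check that $\rho(K,C,d)\ge1$. Let $A$ be the $N\times N$ identity matrix, so that $\mathrm{OPT}_K(A)\le N$. A forest reads at most $C2^d$ coordinates, and it returns the same vector on every $e_j$ whose coordinate it does not read. Its error is thus at least $N-C2^d-1$. Letting $N$ grow proves the claim.

If $2^d\ge K$, then $K^2/(C2^d)\le1/2$, and this already gives the lower bound. Otherwise $d<\log K$. For $d=1$, apply Lemma B.1. For $d\ge2$, apply Theorem 4.2 with $B=I$ and $S\le C2^d$, using $d^3\le\log^3K$ in the second term of $\Phi$. In both cases $\rho(K,C,d)\ge x-1$, where $x=cK^2/(\Lambda C2^d)$. Therefore
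$$\rho(K,C,d)\ge\max\{1,\,x-1\}\ge\frac{1+x}{3}.\qquad\square$$
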